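\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\osc}{osc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On $\eps$-subdifferentials with a single tolerance: global optimality in DC problems and integration of evenly convex functions}
\author{Claude}
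\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a lower semicontinuous convex function on a locally convex space, and more generally an evenly convex one, is determined up to a constant by its $\eps$-subdifferential for one fixed $\eps>0$, provided that it is not essentially a function of one variable. For such a function $g$ we find all the evenly convex solutions $f$ of the inclusion $\partial_{c,\eps}g\subseteq\partial_{c,\eps}f$, and we obtain a version with fixed tolerance of Rockafellar's theorem on maximal cyclic monotonicity. The same method gives a necessary and sufficient condition for global optimality in DC problems which uses a single $\eps$-subdifferential of the subtracted function. The results on inclusions are false on the real line.
\end{abstract}

\noindent\textbf{AMS classification:} 52A41, 26B25, 49J52, 90C26, 90C46

\section{Introduction}
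\label{sec:1}

Many nonconvex optimization problems consist in minimizing the difference $f-g$ of two convex functions. They are known as DC problems. Much of their theory reads information on $f-g$ from inclusions between the subdifferentials of $g$ and those of $f$. Two results of this kind are classical, both for proper convex lower semicontinuous functions.

The first is due to Hiriart-Urruty \cite{HU}: a point $a$ where $f$ and $g$ are finite is a global minimizer of $f-g$ if and only if
\begin{equation}\label{eq:HU}
\partial_\eps g(a)\subseteq\partial_\eps f(a)\quad\text{for all }\eps\ge0.
\end{equation}
See \cite{MLS} for another proof, and \cite{DHL} for a comparison with other conditions, such as Strekalovsky's, which tests exact subgradients along a level set.

The second is the integration theorem of Moreau \cite{Mor} and Rockafellar \cite{R66,R70}: on a Banach space, $\partial g(x)\subseteq\partial f(x)$ for all $x$ implies that $f$ and $g$ differ by a constant. This fails in locally convex spaces, where $\partial g$ can be empty everywhere \cite{BR}. Approximate subdifferentials repair the failure. Their integration and cyclic monotonicity are studied in \cite{VV,MT}, inclusions are relaxed to nonempty intersections in \cite{BMR,HML}, and nonconvex functions are treated in \cite{CGH}. To our knowledge, all the existing results use tolerances which tend to zero.

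Fajardo and Vidal \cite{FV} studied condition \eqref{eq:HU} for \emph{evenly convex} functions, whose epigraphs are intersections of open half-spaces \cite{Fen,RVP}. They worked with the $\eps$-$c$-subdifferential $\partial_{c,\eps}$ associated with the conjugation scheme of \cite{MLVP}. For these functions, integration with exact subgradients fails even in Hilbert spaces; see Example \ref{ex:empty}.

In this paper we ask what the inclusion in \eqref{eq:HU} says when only \emph{one} tolerance $\eps>0$ is available. The usual proofs add up subgradient inequalities along a chain of points. Each link costs an error $\eps$, so they give nothing for fixed $\eps$. The obstacle is real: there are finite convex functions on $\R$, of quadratic growth, with $\partial_\eps g(x)\subseteq\partial_\eps f(x)$ for all $x$ and $f-g$ not constant.

We show that this is a one-dimensional phenomenon. Suppose that $g$ is evenly convex and has rank at least two, which means that it is not essentially a function of one variable, and fix $\eps>0$.
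\begin{itemize}
\item The operator $\partial_{c,\eps}g$ determines $g$ up to a constant among evenly convex functions (Theorem \ref{th:equality}).
\item If $f$ is any proper function and $\partial_{c,\eps}g(x)\subseteq\partial_{c,\eps}f(x)$ for all $x$, then $f$ and $g$ differ by a constant, unless $g$ or $g^*$ is at uniform distance less than $\eps/2$ from a continuous affine function on its domain (Corollary \ref{cor:integration}). We also describe all the evenly convex solutions $f$ in these exceptional cases (Theorem \ref{th:all}).
\item Outside these cases, and for $g$ lower semicontinuous and $f$ finite on $\dom g$, global optimality of $a$ is equivalent to a test of $\partial_\eps g$ at the points which are no better than $a$ (Theorem \ref{th:optimality}).
\end{itemize}
No completeness, continuity or smoothness is required. The dependence on the dimension recalls the theorem of Beckman and Quarles \cite{BQ}, by which a map of $\R^n$ into itself preserving one distance is an isometry if $n\ge2$, but not if $n=1$. Our proof is topological, and takes place on the graph of a subdifferential, parametrized by Moreau's proximal map.

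Section \ref{sec:2} recalls the results that we need. Section \ref{sec:3} prepares the reduction to finite dimension, and answers on the way a question from \cite{FV} on $\eps$-directional derivatives. Section \ref{sec:4} contains the topological argument. It is applied to optimality conditions in Section \ref{sec:5} and to integration in Section \ref{sec:6}. Section \ref{sec:7} says what remains open.

\section{Preliminaries}
\label{sec:2}

Throughout, $X$ is a separated locally convex space with dual $X^*$, and both carry the weak topologies of the pairing. A function $f:X\to\R\cup\{+\infty\}$ is \emph{proper} if its domain $\dom f$ is nonempty. We write $f^*$ for its Fenchel conjugate, $\delta_C$ for the indicator function of a set $C$, and lsc for lower semicontinuous. In DC problems we use the convention $+\infty-(+\infty)=+\infty$. The \emph{gap function} of a proper function $f$ is
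\[
D_f(x,x^*):=f(x)+f^*(x^*)-\ip{x}{x^*}\in[0,+\infty],
\]
so that $\partial_\eps f(x)=\{x^*:D_f(x,x^*)\le\eps\}$. If $\eps>0$, the union of these sets over $x$ is $\dom f^*$, and $\partial_\eps f(x)\ne\emptyset$ whenever $f(x)=f^{**}(x)\in\R$.

A set is \emph{evenly convex}, or \emph{e-convex}, if it is an intersection of open half-spaces, and a function is e-convex if its epigraph is. Convex lsc functions are e-convex. For a proper function $f$ let
\begin{align*}
V_f&:=\{(u^*,\alpha)\in X^*\times\R:\ip{x}{u^*}<\alpha\text{ for all }x\in\dom f\},\\
E_f&:=\{x\in X:\ip{x}{u^*}<\alpha\text{ for all }(u^*,\alpha)\in V_f\}.
\end{align*}
Thus $E_f$ is the e-convex hull of $\dom f$. The sets $V_f$ and $E_f$ determine each other, and $(0,1)\in V_f$.

The coupling function $c(x,(x^*,u^*,\alpha))$ of \cite{MLVP} equals $\ip{x}{x^*}$ if $\ip{x}{u^*}<\alpha$, and $+\infty$ otherwise. The $c$-conjugate $f^c=\sup_{x\in\dom f}\{c(x,\cdot)-f(x)\}$ equals $f^*(x^*)$ on $X^*\times V_f$, and $+\infty$ elsewhere. The biconjugation theorem of this scheme can therefore be stated as follows.

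\begin{theorem}[\cite{MLVP}; see {\cite[Section 2]{FV}}]\label{th:biconj}
If $g$ is proper and e-convex, then $g^*$ is proper and $g=g^{**}+\delta_{E_g}$.
\end{theorem}

The $\eps$-$c$-subdifferential was introduced in \cite{FVR}. We use it only through the identity
\[
\partial_{c,\eps}f(x)=\partial_\eps f(x)\times V_f;
\]
see \cite[Section 3]{FV}. The $\eps$-directional derivative at $x\in\dom f$ is
\[
f'_\eps(x,u):=\inf_{t>0}\frac{f(x+tu)-f(x)+\eps}{t}.
\]

\begin{theorem}[{\cite[Th. 2.4.11]{Z}}]\label{th:max}
If $g$ is proper, convex and lsc, $x\in\dom g$ and $\eps>0$, then
\begin{equation}\label{eq:max}
g'_\eps(x,u)=\sup\{\ip{u}{x^*}:x^*\in\partial_\eps g(x)\}\quad\text{for all }u\in X.
\end{equation}
\end{theorem}

We also need two classical facts about $\R^n$. The first is Moreau's decomposition and the second is unicoherence.

\begin{theorem}[\cite{Mor}]\label{th:moreau}
Let $G$ be proper, convex and lsc on $\R^n$. Every $w\in\R^n$ has a unique decomposition $w=\xi(w)+\eta(w)$ with $D_G(\xi(w),\eta(w))=0$. The maps $\xi$ and $\eta$ are continuous and monotone, and the function
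\[
e_G(w):=\min_x\{G(x)+\tfrac12\|x-w\|^2\}=G(\xi(w))+\tfrac12\|\eta(w)\|^2
\]
is continuous.
\end{theorem}

In particular, $G\circ\xi$ and $G^*\circ\eta$ are finite and continuous.

\begin{theorem}[{\cite[\S57]{Kur}}]\label{th:unicoherent}
If $\R^n$ is the union of two closed connected sets, their intersection is connected.
\end{theorem}

\section{First properties of the $\eps$-$c$-subdifferential}
\label{sec:3}

We begin by showing that the tolerance $\eps=0$ cannot determine e-convex functions.

\begin{example}\label{ex:empty}
Let $X$ be any infinite-dimensional Banach space, and $(e_n,e_n^*)$ a biorthogonal sequence with $\|e_n\|=1$. Put $g(x)=\sum_n n\ip{x}{e_n^*}$ if $\ip{x}{e_n^*}>0$ for all $n$, and $g(x)=+\infty$ otherwise. The epigraph of $g$ is an intersection of open and closed half-spaces, so $g$ is e-convex. It is finite at $\sum_n2^{-n}e_n$. A subgradient $x^*$ at any point would satisfy $\ip{e_n}{x^*}=n$ for all $n$, which is impossible. Hence $\partial_{c,0}g$ and $\partial_{c,0}(2g)$ are both empty everywhere.
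\end{example}

Positive tolerances behave better because of the following simple fact.

\begin{lemma}\label{lem:segment}
Let $g$ be proper and e-convex, $x\in\dom g$ and $z\in\dom g^{**}$. Then $g=g^{**}<+\infty$ on the half-open segment $[x,z)$.
\end{lemma}
\begin{proof}
We have $z\in\cl\dom g$. Hence every $(u^*,\alpha)\in V_g$ satisfies $\ip{z}{u^*}\le\alpha$, while $\ip{x}{u^*}<\alpha$. So $[x,z)\subseteq E_g$, and Theorem \ref{th:biconj} applies.
\end{proof}

\begin{proposition}\label{prop:max}
Formula \eqref{eq:max} holds for every proper e-convex $g$, every $x\in\dom g$ and every $\eps>0$.
\end{proposition}
\begin{proof}
Let $p=g^{**}$. Then $p(x)=g(x)$, $\partial_\eps p(x)=\partial_\eps g(x)$ and $p'_\eps(x,\cdot)\le g'_\eps(x,\cdot)$. If $p(x+tu)<+\infty$ and $0<t'<t$, Lemma \ref{lem:segment} and convexity give
\[
g'_\eps(x,u)\le\frac{p(x+t'u)-p(x)+\eps}{t'}\le\frac{p(x+tu)-p(x)}{t}+\frac{\eps}{t'}.
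\]
Letting $t'\uparrow t$ and taking the infimum over $t$, we get $g'_\eps(x,u)=p'_\eps(x,u)$. Now apply Theorem \ref{th:max} to $p$.
\end{proof}

\begin{remark}
Fajardo and Vidal ask for conditions under which the inequality in \cite[Cor. 4.5]{FV} is an equality. Their supremum includes the triples $(x^*,0,1)$ with $x^*\in\partial_\eps g(x)$, so Proposition \ref{prop:max} shows that even convexity suffices.
\end{remark}

From now on, $\eps>0$ is fixed. The next definition describes the degenerate situations.

\begin{definition}\label{def:rank}
Let $g$ be proper and e-convex.
\begin{enumerate}
\item[i)] We say that $g$ has \emph{rank at least two} if there are $x_0,x_1,x_2\in\dom g$ and $x_0^*,x_1^*,x_2^*\in\dom g^*$ such that the matrix $\big(\ip{x_i-x_0}{x_j^*-x_0^*}\big)_{i,j=1,2}$ is invertible.
\item[ii)] The \emph{slacks} of $g$ are the functions, with values in $[0,\eps]$,
\[
r_g(x):=\inf_{x^*\in\dom g^*}\big(\eps-D_g(x,x^*)\big)_+,\qquad
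s_g(x^*):=\inf_{x\in\dom g}\big(\eps-D_g(x,x^*)\big)_+ .
\]
\item[iii)] The \emph{oscillation} of $g$ is
\[
\osc g:=\inf_{x^*\in X^*}\ \sup_{x,z\in\dom g}\{g(x)-g(z)-\ip{x-z}{x^*}\},
\]
and $\osc g^*$ is defined in the same way, with $X$ and $X^*$ interchanged.
\end{enumerate}
\end{definition}

If i) fails, then on the affine hull of $\dom g$ the function $g^{**}$ is a linear functional plus a function of a single linear functional. The number $\osc g$ is twice the uniform distance on $\dom g$ from $g$ to the continuous affine functions. It follows from the definitions that
\begin{equation}\label{eq:osc}
\eps\le\osc g\ \Longrightarrow\ s_g=0,\qquad \eps\le\osc g^*\ \Longrightarrow\ r_g=0.
\end{equation}
If $\dim X\ge2$ and both $g$ and $g^*$ are finite everywhere, then $g$ has rank at least two and both oscillations are infinite.

For a subspace $L$ of $X$, we denote restrictions to $L$ by $f_L$, $g_L$ and $x^*_L$.

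\begin{lemma}\label{lem:restrict}
Let $g$ be proper and e-convex, and $f$ proper with $\dom g\subseteq\dom f$. Let $L$ run through the finite-dimensional subspaces of $X$ which meet $\dom g$, directed by inclusion.
\begin{enumerate}
\item[i)] If $x\in L\cap\dom g$ and $\partial_\eps g(x)\subseteq\partial_{\eps'}f(x)$ for some $\eps'\ge0$, then $\partial_\eps g_L(x)\subseteq\partial_{\eps'}f_L(x)$.
\item[ii)] For $x\in\dom g$ and $x^*\in\dom g^*$ we have $(f_L)^*(x_L^*)\uparrow f^*(x^*)$, $(g_L)^*(x_L^*)\uparrow g^*(x^*)$, and
\[
\limsup_L r_{g_L}(x)\le r_g(x),\qquad\limsup_L s_{g_L}(x_L^*)\le s_g(x^*).
\]
\item[iii)] If $g$ has rank at least two, so does $g_L$ for all large $L$.
\end{enumerate}
\end{lemma}
\begin{proof}
i) Let $y\in\partial_\eps g_L(x)$ and $u\in L$. By Proposition \ref{prop:max},
\[
\ip{u}{y}\le g'_\eps(x,u)=\sup_{x^*\in\partial_\eps g(x)}\ip{u}{x^*}\le f(x+u)-f(x)+\eps'.
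\]

ii) The conjugates converge because every point of $X$ eventually lies in $L$. Thus, for $z\in\dom g$ and $z^*\in\dom g^*$, we have $z_L^*\in\dom(g_L)^*$ and $D_{g_L}(z,z_L^*)\to D_g(z,z^*)$. Both inequalities follow.

iii) It is enough that $L$ contains the points $x_0,x_1,x_2$ of Definition \ref{def:rank}.
\end{proof}

\section{Further properties: the finite-dimensional case}
\label{sec:4}

In this section $G$ is a proper convex lsc function on $\R^n$, $D:=D_G$, and $\xi,\eta$ are the maps of Theorem \ref{th:moreau}. The function $D$ is convex and lsc in each variable. Hence an upper bound for $D$ on a product of two sets extends to the product of their closed convex hulls.

In the next two lemmas we assume that $n\ge2$ and that $\dom G$ and $\dom G^*$ have nonempty interior. These assumptions are symmetric in $G$ and $G^*$, and interchanging the two functions interchanges $\xi$ and $\eta$.

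\begin{lemma}\label{lem:path}
Let $x\in\dom G$ and $A(w):=D(x,\eta(w))$.
\begin{enumerate}
\item[i)] For every $w_1\in\R^n$ there is a connected set $C\ni w_1$ such that $A\le A(w_1)$ on $C$ and $x\in\cl\xi(C)$.
\item[ii)] $A$ is continuous, $\inf A=0$ and $\sup A=\sup_{y\in\dom G^*}D(x,y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
i) The function $\Psi:=D(x,\cdot)$ is proper, convex and lsc, with $\inf\Psi=0$ and $\partial\Psi=\partial G^*-x$. Put $v=w_1-x$. For $\lambda\ge1$, let $y_\lambda$ be the point such that
\begin{equation}\label{eq:prox}
\lambda\Psi(y_\lambda)+\tfrac12\|y_\lambda-v\|^2\le\lambda\Psi(y)+\tfrac12\|y-v\|^2\quad\text{for all }y.
\end{equation}
Then $x_\lambda:=x+(v-y_\lambda)/\lambda$ belongs to $\partial G^*(y_\lambda)$. So $\xi(x_\lambda+y_\lambda)=x_\lambda$ and $\eta(x_\lambda+y_\lambda)=y_\lambda$, and moreover $x_1+y_1=w_1$. Let $C=\{x_\lambda+y_\lambda:\lambda\ge1\}$.

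Monotonicity of $\partial\Psi$ gives $\|y_\lambda-y_\mu\|\le|1-\mu/\lambda|\,\|v-y_\lambda\|$, so $C$ is connected. Adding \eqref{eq:prox} with $y=y_1$ to the same inequality for the parameter $1$ with $y=y_\lambda$, we get $\Psi(y_\lambda)\le\Psi(y_1)$. Finally, \eqref{eq:prox} shows that $\|y_\lambda-v\|^2/\lambda$ is bounded, so $x_\lambda\to x$ as $\lambda\to\infty$.

ii) Continuity follows from Theorem \ref{th:moreau}. Dividing \eqref{eq:prox} by $\lambda$ shows that $\Psi(y_\lambda)\to0$. The range of $\eta$ contains the interior of $\dom G^*$, which is dense in $\dom G^*$. As $\Psi$ is lsc, the two suprema agree.
\end{proof}

The following lemma is the only place where $n\ge2$ is used.

\begin{lemma}\label{lem:connected}
Let $P,Q\subseteq\R^n$ be nonempty closed convex sets with $D\le\eps$ on $P\times Q$. Then
\[
N:=\{w\in\R^n:\xi(w)\notin P\ \text{ or }\ \eta(w)\notin Q\}
\]
is nonempty and connected.
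\end{lemma}
\begin{proof}
Let $R_P$ and $R_Q$ be the recession cones of $P$ and $Q$. For $x,x'\in P$ and $y,y'\in Q$,
\[
|\ip{x-x'}{y-y'}|=|D(x,y')+D(x',y)-D(x,y)-D(x',y')|\le2\eps.
\]
Hence $R_P\perp(Q-Q)$ and $R_Q\perp(P-P)$. In particular, $R_P\perp R_Q$.

The set $P$ contains no line. Indeed, suppose that $x+\R v\subseteq P$, and take $y_0\in Q$. For all $y\in\dom G^*$ and $t\in\R$,
\[
\ip{x+tv}{y}-G^*(y)\le G(x+tv)\le\ip{x+tv}{y_0}-G^*(y_0)+\eps.
\]
So $v\perp(\dom G^*-y_0)$, and $v=0$. In the same way, $Q$ contains no line.

By \cite[Cor. 9.1.2]{RCA}, the convex set $S:=P+Q$ is closed and its recession cone is $R:=R_P+R_Q$. This cone is pointed, being the sum of two orthogonal pointed cones, so $S$ contains no line. The complement of $S$ is the union of the open half-spaces which miss $S$. Their boundaries are not all parallel, because $S$ contains no hyperplane, and any two of them with nonparallel boundaries meet. Thus $\R^n\setminus S$ is nonempty and connected. It is contained in $N$, since $w=\xi(w)+\eta(w)$.

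It remains to join each $w\in N$ to $\R^n\setminus S$ inside $N$. By symmetry we may assume that $\xi(w)\notin P$. Then
\[
U:=\Big\{u\in\R^n:\ip{\xi(w)}{u}>\sup_{x\in P}\ip{x}{u}\Big\}
\]
is nonempty. For $u\in U$ and $t\ge0$, monotonicity gives $\ip{\xi(w+tu)}{u}\ge\ip{\xi(w)}{u}$, so the ray $w+\R_+u$ lies in $N$. If $u\notin R$, this ray is not contained in $S$, and we are done.

Suppose then that $U\subseteq R$. Write $u\in U$ as $u_P+u_Q$, with $u_P\in R_P$ and $u_Q\in R_Q$. Since $\ip{\cdot}{u}$ is bounded above on $P$, we have $\|u_P\|^2=\ip{u_P}{u}\le0$. So $U\subseteq R_Q$, and $U\perp(P-P)$. If $\ip{\cdot}{v}$ is bounded above on $P$ and $u\in U$, then $v+\lambda u\in U$ for large $\lambda$, whence $v\perp(P-P)$. Every linear form bounded above on $P$ is therefore constant on $P$, so $P$ is an affine set. As it contains no line, it is a point. But then $U$ is an open half-space, which cannot lie in the closed pointed cone $R$ when $n\ge2$.
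\end{proof}

We now drop the assumption on the interiors of the domains. In the applications of the next result, $h$ will be the objective function $F-G$ of a DC problem, and $k$ the objective function $G^*-F^*$ of its Toland--Singer dual.

\begin{proposition}\label{prop:key}
Let $G$ have rank at least two. Let $\gamma\in\R$, $h:\dom G\to\R$ and $k:\dom G^*\to\R\cup\{-\infty\}$ satisfy, for all $x\in\dom G$ and $y\in\dom G^*$,
\begin{enumerate}
\item[(a)] $k(y)\le h(x)+D(x,y)$;
\item[(b)] $k(y)\ge\gamma-\eps+D(x,y)$ whenever $h(x)\ge\gamma$ and $D(x,y)\le\eps$.
\end{enumerate}
If $\bar x\in\dom G$ and $\bar y\in\dom G^*$ satisfy $h(\bar x)\ge\gamma>k(\bar y)+s_G(\bar y)$, then
\begin{equation}\label{eq:key}
\sup\{D(\bar x,y):y\in\dom G^*\}=\sup\{D(\bar x,y):y\in\dom G^*,\ k(y)<\gamma\}\le\eps.
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1: reduction.} Translating $G$ and adding a linear function, we may assume that $\bar x=\bar y=0$. Suppose that the span $Y$ of $\dom G$ is a proper subspace. Then $G^*$ is invariant under translations by $Y^\perp$, and $(G|_Y)^*=G^*|_Y$. Restricting $G$, $h$ and $k$ to $Y$ preserves the rank condition, (a), (b), the number $s_G(0)$ and the first supremum in \eqref{eq:key}. It does not increase the second supremum. So it suffices to treat the restricted functions. We can restrict to the span of $\dom G^*$ in the same way. After finitely many such steps both domains have nonempty interior, and the dimension is still at least two. Lemmas \ref{lem:path} and \ref{lem:connected} then apply.

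\emph{Step 2: a continuous function between $k$ and $h$.} Define
\[
\varphi(w):=\inf_{x\in\dom G}\{G(x)+h(x)+\tfrac12\|x-w\|^2\}-e_G(w).
\]
Condition (a) says that
\begin{equation}\label{eq:minorant}
G(x)+h(x)\ge\ip{x}{y}-G^*(y)+k(y).
\end{equation}
By (b), $k$ is finite on the nonempty set $\partial_\eps G(\bar x)$, so the infimum is finite. It is the sum of $\frac12\|w\|^2$ and a concave function of $w$, and hence $\varphi$ is continuous. Moreover,
\begin{equation}\label{eq:sandwich}
k(\eta(w))\le\varphi(w)\le h(\xi(w))\quad\text{for all }w.
\end{equation}
For the second inequality, take $x=\xi(w)$ in the infimum. For the first, use \eqref{eq:minorant} with $y=\eta(w)$, and note that $\ip{x}{\eta(w)}-G^*(\eta(w))+\frac12\|x-w\|^2$ attains its minimum $e_G(w)$ at $x=\xi(w)$.

\emph{Step 3: a component of $\{\varphi<\gamma\}$.} Put $B(w):=D(\xi(w),\bar y)$ and $\tau:=k(\bar y)+\eps-\gamma$. By (b) and \eqref{eq:sandwich},
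\begin{equation}\label{eq:gap}
\varphi(w)\ge\gamma\ \Longrightarrow\ B(w)\le\tau\ \text{ or }\ B(w)>\eps.
\end{equation}
By Lemma \ref{lem:path} ii), applied to $G^*$, the range of $B$ is an interval with infimum $0$, and $\tau<\eps-s_G(\bar y)=\min\{\eps,\sup B\}$. So there is $w_0$ with $\tau<B(w_0)\le\eps$, and then $\varphi(w_0)<\gamma$. Let $O$ be the component of the open set $\{\varphi<\gamma\}$ which contains $w_0$. Note that $\varphi=\gamma$ on its boundary $\bd O$.

If $h(x)\ge\gamma$ and $D(x,\eta(w))=\eps$, then (b) and \eqref{eq:sandwich} give $\varphi(w)\ge\gamma$. Since $O$ is connected, it follows that
\begin{equation}\label{eq:dichotomy}
h(x)\ge\gamma\ \Longrightarrow\ D(x,\eta(\cdot))<\eps\text{ on all of }O,\ \text{ or }\ D(x,\eta(\cdot))>\eps\text{ on all of }O.
\end{equation}
By \eqref{eq:sandwich}, this applies to $x=\xi(w)$ for any $w\in\bd O$. The first alternative then holds, because $D(\xi(w),\eta(w))=0$. Consequently,
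\begin{equation}\label{eq:small}
D\le\eps\quad\text{on }\ \xi(\bd O)\times\eta(\cl O).
\end{equation}

For a nonempty set $\Gamma\subseteq\bd O$, let $P_\Gamma:=\cl\conv\xi(\Gamma)$ and $Q_\Gamma:=\cl\conv\eta(\Gamma)$, and let $N_\Gamma$ be the corresponding set in Lemma \ref{lem:connected}. By \eqref{eq:small} and that lemma, $N_\Gamma$ is nonempty and connected. Clearly it misses $\Gamma$.

\emph{Step 4: if $O\ne\R^n$, then $N_{\bd O}\subseteq O$.} Suppose not. The set $N_{\bd O}$ is connected and misses $\bd O$, so it lies in a component $\Omega$ of $\R^n\setminus\cl O$. The closed set $\R^n\setminus\Omega$ is connected, as it is the union of $\cl O$ and the closures of the other components, each of which meets $\cl O$. By Theorem \ref{th:unicoherent},
\[
\Gamma:=\bd\Omega=\cl\Omega\cap(\R^n\setminus\Omega)
\]
is connected. It is a nonempty subset of $\bd O$. The connected set $N_\Gamma$ contains $N_{\bd O}$ and misses $\Gamma$, so $N_\Gamma\subseteq\Omega$. In other words,
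\begin{equation}\label{eq:inside}
\xi(w)\in P_\Gamma\ \text{ and }\ \eta(w)\in Q_\Gamma\quad\text{for all }w\notin\Omega.
\end{equation}

By \eqref{eq:gap} and the connectedness of $\Gamma$, either $B\le\tau$ on $\Gamma$ or $B>\eps$ on $\Gamma$. In the first case $D(\cdot,\bar y)\le\tau$ on $P_\Gamma$. As $w_0\notin\Omega$, \eqref{eq:inside} gives $B(w_0)\le\tau$, which is false.

In the second case, Lemma \ref{lem:path} i), applied to $G^*$, gives a connected set $C\ni w_0$ with $B\le\eps$ on $C$ and $\bar y\in\cl\eta(C)$. This set misses $\Gamma$, and therefore it misses $\Omega$. By \eqref{eq:inside}, $\bar y\in Q_\Gamma$. Then \eqref{eq:small} gives $B\le\eps$ on $\Gamma$, again a contradiction.

\emph{Step 5: conclusion.} By Step 4, every $w\notin O$ satisfies $\xi(w)\in P_{\bd O}$ and $\eta(w)\in Q_{\bd O}\subseteq\cl\conv\eta(O)$. Hence $A:=D(\bar x,\eta(\cdot))$ has the same supremum on $O$ as on $\R^n$. Since $k\circ\eta<\gamma$ on $O$, Lemma \ref{lem:path} ii) gives the equality in \eqref{eq:key}.

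Suppose that this supremum exceeds $\eps$. Then $A>\eps$ on $O$, by \eqref{eq:dichotomy}. Lemma \ref{lem:path} provides a nonempty set $C$ with $A\le\eps$ on $C$ and $\bar x\in\cl\xi(C)$. This set misses $O$, so $O\neq\R^n$ and $\bar x\in P_{\bd O}$. Now \eqref{eq:small} gives $A\le\eps$ on $O$, a contradiction.
\end{proof}

\section{Optimality conditions via a single tolerance}
\label{sec:5}

Condition \eqref{eq:HU} tests all the approximate subdifferentials of $g$ at one point. The next theorem tests only one of them, at the points which are no better than the candidate.

\begin{theorem}\label{th:optimality}
Let $g$ be proper, convex, lsc and of rank at least two. Let $f$ be proper with $\dom g\subseteq\dom f$, and put $h=f-g$. Let $a\in\dom g$, and assume that $\eps\le\osc g$ and $\partial_\eps g(a)\ne\dom g^*$. Then $a$ is a global minimizer of $h$ if and only if
\begin{equation}\label{eq:test}
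\partial_\eps g(x)\subseteq\partial_{\eps+h(x)-h(a)}f(x)\quad\text{for all }x\in\dom g\text{ with }h(x)\ge h(a).
\end{equation}
The same holds with $c$-subdifferentials in \eqref{eq:test}.
\end{theorem}
\begin{proof}
Put $\gamma=h(a)$. The point $a$ is a global minimizer exactly when $f\ge g+\gamma$. In that case $f^*\le g^*-\gamma$, so $D_f(x,\cdot)\le D_g(x,\cdot)+h(x)-\gamma$ for $x\in\dom g$, and \eqref{eq:test} follows. Moreover $\dom f=\dom g$, so $V_f=V_g$ and the version with $c$-subdifferentials holds too. That version always implies \eqref{eq:test}.

Assume now \eqref{eq:test}. Choose $z^*\in\dom g^*$ with $D_g(a,z^*)>\eps$. By Lemma \ref{lem:restrict}, for every large finite-dimensional subspace $L$ the function $G=g_L$ has rank at least two and $D_G(a,z_L^*)>\eps$. Put $F=f_L$ and $k=G^*-F^*$ on $\dom G^*$. Then
\begin{equation}\label{eq:gaps}
D_F(x,y)=D_G(x,y)+h(x)-k(y)\quad\text{on }\dom G\times\dom G^*.
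\end{equation}
Condition (a) of Proposition \ref{prop:key} holds because $D_F\ge0$. Condition (b) follows from \eqref{eq:test} and Lemma \ref{lem:restrict} i). Since \eqref{eq:key} is false for $\bar x=a$, we must have $k+s_G\ge\gamma$ on $\dom G^*$.

Passing to the limit in $L$, we obtain $f^*\le g^*+s_g-\gamma$. By \eqref{eq:osc}, $s_g=0$. Hence $f\ge f^{**}\ge g+\gamma$.
\end{proof}

\begin{remark}
If $\dim X\ge2$ and $g$ and $g^*$ are finite everywhere, the assumptions on $g$ and $a$ hold for every $\eps>0$. A failure of \eqref{eq:test} produces a better point. Indeed, it gives $x^*\in\partial_\eps g(x)$ and $z\in X$ with
\[
f(z)<g(x)+\ip{z-x}{x^*}-\eps+h(a)\le g(z)+h(a).
\]
\end{remark}

The following examples show that none of the three nondegeneracy assumptions can be removed. In each of them $\partial_\eps g(x)\subseteq\partial_\eps f(x)$ for all $x$, although $f-g$ is not constant. Thus \eqref{eq:test} holds even when $a$ maximizes $f-g$ on $\dom g$.

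\begin{example}\label{ex:line}
Let $X=\R$, $\eps=\frac12$ and
\[
g(x)=\max_{j\in\Z}\{jx-\tfrac12j^2\},\qquad f(x)=\max_{j\in\frac12\Z}\{jx-\tfrac12j^2\}.
\]
The conjugates are the piecewise affine interpolants of $y^2/2$ on $\Z$ and on $\frac12\Z$. In particular, $\osc g=\osc g^*=+\infty$. Since $f\ge g$, the inclusion holds wherever $f(x)=g(x)$. The remaining points are $x=m+u$, with $m\in\Z+\frac12$ and $|u|<\frac14$. For such $x$, and $y=m+1+v$ with $|v|\le\frac12$, a computation gives
\[
f(x)-g(x)=\tfrac18-\tfrac12|u|,\qquad g^*(y)-f^*(y)=\tfrac18-\tfrac14|v|,
\]
\[
D_g(x,y)=\tfrac12+v-u-uv+\tfrac12|u|.
\]
The right endpoint of $\partial_\eps g(x)$ corresponds to $v=(u-\frac12|u|)/(1-u)$, which satisfies $|v|\le\frac32|u|$. At this endpoint,
\[
D_f(x,y)=\tfrac12-\tfrac12|u|+\tfrac14|v|\le\tfrac12.
\]
Both functions are even, so the left endpoint also lies in the interval $\partial_\eps f(x)$, and the inclusion follows.
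\end{example}

\begin{example}\label{ex:norm}
On the Euclidean space $\R^n$, let $g(x)=\|x\|$ and $f(x)=\max\{\|x\|,\eps/2\}$. Here $r_g(x)=(\eps-2\|x\|)_+$ and $g\le f\le g+r_g$. Hence $D_f\le D_g+r_g\le\eps$ wherever $D_g\le\eps$. In this case $\partial_\eps g(0)=\dom g^*$.

The conjugates have the same gap functions, with the variables interchanged, so they also satisfy the inclusion. They are $\delta_K$ and $\frac\eps2(\|\cdot\|-1)+\delta_K$, where $K$ is the closed unit ball, and $\osc\delta_K=0$.
\end{example}

\begin{remark}
Lower semicontinuity cannot be replaced by even convexity in Theorem \ref{th:optimality}. Let $\eps=1$, and let $g=\|\cdot\|$ and $f=\|\cdot\|^2$ on the open unit disc, both equal to $+\infty$ elsewhere. For $a=0$, the only point tested is $a$ itself, and $\partial_1g(0)=\partial_1f(0)$. Yet $f-g<0$ on the rest of the disc.
\end{remark}

\section{Integration via a single tolerance}
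\label{sec:6}

We now assume the inclusion at every point, and write this as $\partial_\eps g\subseteq\partial_\eps f$. In this case even convexity is enough. All the results of the section come from the following estimate.

\begin{theorem}\label{th:main}
Let $g$ be proper, e-convex and of rank at least two, and let $f$ be any proper function with $\partial_\eps g\subseteq\partial_\eps f$. Then there is $\kappa\in\R$ such that
\begin{equation}\label{eq:main}
f\le g+r_g+\kappa\qquad\text{and}\qquad f^*\le g^*+s_g-\kappa.
\end{equation}
\end{theorem}
\begin{proof}
The inclusion gives $\dom g\subseteq\dom f$ and $\dom g^*\subseteq\dom f^*$. It suffices to prove that
\begin{equation}\label{eq:main2}
f(x)-g(x)-r_g(x)\le g^*(x^*)-f^*(x^*)+s_g(x^*)
\end{equation}
for all $x\in\dom g$ and $x^*\in\dom g^*$, and then to take for $\kappa$ the supremum of the left-hand side.

Assume first that $g$ is lsc. For a large finite-dimensional subspace $L$, let $G=g_L$, $F=f_L$, $h=F-G$ and $k=G^*-F^*$. By \eqref{eq:gaps} and Lemma \ref{lem:restrict} i),
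\begin{equation}\label{eq:link}
h(x)\le k(y)+\eps-D_G(x,y)\quad\text{whenever }D_G(x,y)\le\eps.
\end{equation}
Thus conditions (a) and (b) of Proposition \ref{prop:key} hold for every $\gamma$. Fix $\bar x\in\dom G$, $\bar y\in\dom G^*$ and $\gamma>k(\bar y)+s_G(\bar y)$. We claim that $h(\bar x)\le\gamma+r_G(\bar x)$. This is clear if $h(\bar x)<\gamma$. Otherwise, \eqref{eq:key} provides points $y_j$ with $k(y_j)<\gamma$, $D_G(\bar x,y_j)\le\eps$ and $\eps-D_G(\bar x,y_j)\to r_G(\bar x)$, and the claim follows from \eqref{eq:link}. As $\gamma$ was arbitrary,
\[
h(\bar x)-r_G(\bar x)\le k(\bar y)+s_G(\bar y).
\]
Passing to the limit in $L$ with Lemma \ref{lem:restrict} ii) gives \eqref{eq:main2}.

In general, put $p=g^{**}$, and let $\tilde f$ equal $f$ on $\dom g$ and $f^{**}$ elsewhere. Then $\tilde f$ is proper and $\tilde f^*=f^*$. We check that $\partial_\eps p(x)\subseteq\partial_\eps\tilde f(x)$ for all $x$. For $x\in\dom g$ this is the hypothesis. Let $x\notin\dom g$ and $D_p(x,x^*)\le\eps$, and choose $x_0$ with $D_g(x_0,x^*)\le\eps$. By Lemma \ref{lem:segment} and convexity, $D_g(\cdot,x^*)\le\eps$ on $[x_0,x)$. So $D_{f^{**}}(\cdot,x^*)\le D_f(\cdot,x^*)\le\eps$ on this segment, and lower semicontinuity gives $D_{\tilde f}(x,x^*)=D_{f^{**}}(x,x^*)\le\eps$.

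The function $p$ has rank at least two, $r_p=r_g$ on $\dom g$, and $s_p\le s_g$. Hence \eqref{eq:main2} for $(\tilde f,p)$ implies \eqref{eq:main2} for $(f,g)$.
\end{proof}

\begin{corollary}\label{cor:integration}
Let $g$ be proper, e-convex and of rank at least two, with $\eps\le\min\{\osc g,\osc g^*\}$. A proper function $f$ satisfies $\partial_{c,\eps}g\subseteq\partial_{c,\eps}f$ if and only if $f=g+\kappa$ for some $\kappa\in\R$. If $g$ is lsc, the same holds for the inclusion $\partial_\eps g\subseteq\partial_\eps f$.
\end{corollary}
\begin{proof}
Only the direct implication needs proof. By \eqref{eq:osc} both slacks vanish, so \eqref{eq:main} gives $g^{**}\le f-\kappa\le g$. This settles the lsc case. In the other case we also have $V_g\subseteq V_f$, that is, $\dom f\subseteq E_g$. Hence $f-\kappa\ge g^{**}+\delta_{E_g}=g$.
\end{proof}

\begin{remark}
Even convexity is necessary here. If $g$ and $g^*$ are proper, the e-convex function $f=g^{**}+\delta_{E_g}$ satisfies $f\le g$, $f^*=g^*$ and $V_f=V_g$, and therefore $\partial_{c,\eps}g\subseteq\partial_{c,\eps}f$. Examples \ref{ex:line} and \ref{ex:norm} show that the other assumptions cannot be dropped either.
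\end{remark}

To treat small oscillations, we associate with $g$ the convex lsc functions
\[
g_-:=(g^*+s_g)^*,\qquad g_+:=(g+r_g)^{**}.
\]
They satisfy $g^{**}-\eps\le g_-\le g^{**}\le g_+\le g^{**}+\eps$, and \eqref{eq:main} implies
\begin{equation}\label{eq:between}
g_-+\kappa\le f^{**}\le g_++\kappa.
\end{equation}

\begin{lemma}\label{lem:alternative}
Let $g$ be proper, e-convex and of rank at least two. At least one of the following holds:
\begin{enumerate}
\item[i)] $D_g(x_1,\cdot)$ is unbounded on $\dom g^*$ for some $x_1\in\dom g$;
\item[ii)] $D_g(\cdot,x_1^*)$ is unbounded on $\dom g$ for some $x_1^*\in\dom g^*$.
\end{enumerate}
In case i) we have $g_+=g^{**}$, and in case ii) we have $g_-=g^{**}$.
\end{lemma}
\begin{proof}
Suppose that both fail. Let $x,x'\in\dom g$ and $u=x'-x$. Up to a constant, $\ip{u}{\cdot}$ equals $D_g(x,\cdot)-D_g(x',\cdot)$, so it is bounded on $\dom g^*$. Hence $g^{**}$ is finite on $x+\R u$, and so is $g$, by Lemma \ref{lem:segment}. For each $x^*\in\dom g^*$ the convex function $D_g(\cdot,x^*)$ is bounded on this line, and therefore constant on it. Thus $\ip{u}{x^*}=g(x')-g(x)$ does not depend on $x^*$, which contradicts the rank condition.

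Assume i). Let $x\in\dom g$ and $x_t=(1-t)x+tx_1$, with $0<t<1$. The function $D_g(x_t,\cdot)$ differs by a constant from $(1-t)D_g(x,\cdot)+tD_g(x_1,\cdot)$. So it is unbounded on $\dom g^*$, and $r_g(x_t)=0$. It follows that $g_+(x)\le\liminf_{t\downarrow0}g(x_t)\le g(x)$, whence $g_+=g^{**}$. In case ii) the same argument gives $(g^*+s_g)^{**}=g^*$, that is, $g_-=g^{**}$.
\end{proof}

\begin{theorem}\label{th:all}
Let $f$ and $g$ be proper and e-convex, with $g$ of rank at least two. Then $\partial_{c,\eps}g\subseteq\partial_{c,\eps}f$ if and only if $E_f=E_g$ and \eqref{eq:between} holds for some $\kappa\in\R$.
\end{theorem}
\begin{proof}
The inclusion gives $V_g\subseteq V_f$ and $\dom g\subseteq\dom f$, so $E_f=E_g$. Theorem \ref{th:main} gives \eqref{eq:between}.

For the converse we may take $\kappa=0$. We have $V_f=V_g$, and $f=f^{**}$ on $\dom g$. If $g_+=g^{**}$, then \eqref{eq:between} yields $f\le g$ and $f^*\le g^*+s_g$. If $g_-=g^{**}$, it yields $f\le g+r_g$ and $f^*\le g^*$. When $D_g(x,x^*)\le\eps$, both $r_g(x)$ and $s_g(x^*)$ are at most $\eps-D_g(x,x^*)$. In either case, therefore, $D_f(x,x^*)\le\eps$.
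\end{proof}

When the inclusion is an equality, no assumption on the oscillations is needed.

\begin{theorem}\label{th:equality}
Let $f$ and $g$ be proper and e-convex, with $g$ of rank at least two. If $\partial_{c,\eps}f=\partial_{c,\eps}g$, or $\partial_\eps f=\partial_\eps g$, for one $\eps>0$, then $f=g+\kappa$ for some $\kappa\in\R$.
\end{theorem}
\begin{proof}
In both cases $\partial_\eps f=\partial_\eps g$. Hence $\dom f=\dom g$ and $\dom f^*=\dom g^*$, so $f$ also has rank at least two. Theorem \ref{th:main} gives \eqref{eq:main}, and a constant $\kappa'$ with
\begin{equation}\label{eq:reverse}
g\le f+r_f+\kappa',\qquad g^*\le f^*+s_f-\kappa'.
\end{equation}
By Lemma \ref{lem:alternative}, some $(x,x^*)\in\dom g\times\dom g^*$ has $D_g(x,x^*)>\eps$. Then also $D_f(x,x^*)>\eps$, so all four slacks vanish at these points. Evaluating \eqref{eq:main} and \eqref{eq:reverse} at $x$ gives $\kappa+\kappa'\ge0$, and evaluating them at $x^*$ gives $\kappa+\kappa'\le0$. Thus $\kappa'=-\kappa$.

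The same inequalities give $|D_f-D_g|\le2\eps$ on $\dom g\times\dom g^*$, so one of the cases of Lemma \ref{lem:alternative} holds for both $f$ and $g$. We apply \eqref{eq:between} in both directions. In case i) we obtain $f^{**}\le g^{**}+\kappa\le f^{**}$, and in case ii) the opposite inequalities. So $f^{**}=g^{**}+\kappa$. Since $E_f=E_g$, Theorem \ref{th:biconj} finishes the proof.
\end{proof}

We close with the counterpart of Rockafellar's characterization of subdifferentials. Call a set $T\subseteq X\times X^*$ \emph{$\eps$-cyclically monotone} if
\[
\sum_{i=1}^m\ip{x_{i+1}-x_i}{x_i^*}\le m\eps
\]
whenever $(x_1,x_1^*),\dots,(x_m,x_m^*)\in T$ and $x_{m+1}=x_1$. For finite sets, this condition appears in revealed preference theory \cite{AR}. The graph of every $\eps$-subdifferential satisfies it.

Conversely, every nonempty $\eps$-cyclically monotone $T$ lies in the graph of $\partial_\eps f$ for a proper convex lsc function $f$, by the construction of \cite{R66}. Indeed, fix $(x_1,x_1^*)\in T$, and let $f(z)$ be the supremum of $\sum_{i=1}^m(\ip{x_{i+1}-x_i}{x_i^*}-\eps)$ over the finite sequences in $T$ which start at this pair, with $x_{m+1}=z$. Then $f(x_1)\le0$, and $f(z)\ge f(x)+\ip{z-x}{x^*}-\eps$ for all $(x,x^*)\in T$ and $z\in X$. So every maximal $\eps$-cyclically monotone set is the graph of an $\eps$-subdifferential. We can now say which ones are maximal.

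\begin{corollary}\label{cor:maximal}
Let $g$ be proper, convex, lsc and of rank at least two. The graph of $\partial_\eps g$ is maximal $\eps$-cyclically monotone if and only if $g_-=g=g_+$. This holds, in particular, if $\eps\le\min\{\osc g,\osc g^*\}$.
\end{corollary}
\begin{proof}
Suppose that $g_-=g=g_+$. An $\eps$-cyclically monotone extension lies in the graph of $\partial_\eps f$ for some proper convex lsc $f$, and \eqref{eq:between} gives $f=g+\kappa$. So the extension is trivial.

Conversely, we have $D_{g_+}\le D_g+r_g$ and $D_{g_-}\le D_g+s_g$, so $\partial_\eps g\subseteq\partial_\eps g_\pm$. Under maximality these inclusions are equalities, and $g_\pm$ differ from $g$ by constants, by Theorem \ref{th:equality}. At a pair with $\eps<D_g(x,x^*)<+\infty$ we have $g_+(x)=g(x)$ and $(g_-)^*(x^*)=g^*(x^*)$, so both constants are zero. The last assertion follows from \eqref{eq:osc}.
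\end{proof}

\section{Conclusions and future research}
\label{sec:7}

For e-convex functions of rank at least two, a single $\eps$-subdifferential carries as much information as the whole family. It determines the function up to a constant in every locally convex space, whereas the exact subdifferential fails to do so in every infinite-dimensional Banach space. The inclusion $\partial_{c,\eps}g\subseteq\partial_{c,\eps}f$ is equally rigid, apart from the explicit corrections $g_-$ and $g_+$. For lsc functions, the same argument characterizes global minimizers of DC problems.

We have not settled the case of equality in one variable. Example \ref{ex:line} shows that Theorems \ref{th:optimality} and \ref{th:main} are false on $\R$, but we do not know whether two convex lsc functions on $\R$ with the same $\eps$-subdifferential for one $\eps>0$ must differ by a constant. It would also be useful to have a constructive proof of Theorem \ref{th:optimality}. Ours shows that \eqref{eq:test} fails somewhere when $a$ is not a global minimizer, but it does not locate the point of failure.

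\end{document}
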